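# THE FUNCTIONAL LAW FOR PARTIALLY OBSERVED EMPIRICAL INCREMENTS: AN ELEMENTARY PROOF AND THE EXACT HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dindar stated that the normalized increments of the uniform empirical process, started at the points of a finite design, converge almost surely to the Strassen set. For arbitrary designs this is false, and it can fail even for equally spaced grids. Under Dindar's assumptions on the bandwidth $h_n$ and on the number of points, we show that the law holds exactly when certain packing numbers of the design have the right logarithmic order and, for dense designs, $\log(1/h_n)/\log\log n\to\infty$. The proof of the law under these conditions rests only on Doob's inequalities, Stirling's formula and conditioning of a Poisson process. It also yields the theorem of Deheuvels and Mason.

## 1. INTRODUCTION AND STATEMENT OF MAIN RESULT

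Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, defined on a complete probability space. Write $F_n$ for the empirical distribution function of the first $n$ of them, and put $\alpha_n(t)=n^{1/2}(F_n(t)-t)$. We study the increments
$$\xi_n(h,t;s)=\alpha_n(t+sh)-\alpha_n(t),\qquad 0\le s\le1,$$
when $h=h_n$ and $t$ ranges over a nonempty deterministic set $T_n\subseteq[0,1-h_n]$, called the *design*.

Bounded functions on $[0,1]$ carry the sup-norm $\|\cdot\|$, and $\Delta$ is the associated Hausdorff distance between sets. Put $J(f)=\int_0^1\dot f^2$ if $f$ is absolutely continuous with $f(0)=0$, and $J(f)=\infty$ otherwise. The Strassen set $\mathcal S=\{f:J(f)\le1\}$ is compact, and its elements satisfy $|f(s)-f(s')|\le|s-s'|^{1/2}$.

All conditions on sequences are required only for large $n$. Consider the following ones:

- (H1) $0<h_n<1$, $h_n\downarrow0$ and $nh_n\uparrow\infty$;
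- (H2) $nh_n/\log n\to\infty$;
- (A3) $\log(1/h_n)/\log\log n\to\infty$.

The basic result for the fully observed process is due to Deheuvels and Mason [2].

**Theorem A.** *Let $T_n=[0,1-h_n]$. If (H1), (H2) and (A3) hold, then almost surely*
$$\Delta\big(\{(2h_n\log(1/h_n))^{-1/2}\xi_n(h_n,t;\cdot):t\in T_n\},\mathcal S\big)\to0.\tag{1.1}$$

Dindar [3] considered designs with $N_n=\lfloor\ell_n\rfloor$ points, where $\ell_n\uparrow\infty$ and $\ell_n/n\downarrow0$, subject to

- (H3) $\log N_n/\log\log n\to\infty$;
- (H4) $\log N_n/\log(1/h_n)\to d\in[0,\infty]$.

Theorem 1.1 of [3] asserts that, under (H1)–(H4), the limit (1.1) holds almost surely if $d\ge1$, while for $d<1$, almost surely,
$$\Delta\big(\{(2h_n(\log N_n+\log\log n))^{-1/2}\xi_n(h_n,t;\cdot):t\in T_n\},\mathcal S\big)\to0.\tag{1.2}$$
(The definition of $\Delta$ in [3] has a minimum in place of a maximum. The second formula given there shows that the usual distance is meant.)

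**Both assertions are false as printed**, as Section 3 shows. The points may cluster, the design may move too much with $n$, or (A3) may fail. We prove the assertions in every case in which they are true, and we identify those cases.

Let $m(T,h)$ be the largest number of points of $T$ whose mutual distances are at least $h$. Define
$$m_n=m(T_n,h_n),\qquad M_n=m\Big(\bigcup_{j=n}^{2n}T_j,\ h_n\Big).$$

**Theorem 1.1.** *Let $\#T_n=N_n$ be as above, and assume (H1)–(H4).*

*(i) If $d<1$, then (1.2) holds almost surely if and only if $\log m_n\sim\log M_n\sim\log N_n$.*

*(ii) If $d\ge1$, then (1.1) holds almost surely if and only if $\log m_n\sim\log(1/h_n)$ and (A3) holds. Condition (A3) is automatic when $d<\infty$.*

**Remark 1.1.** The proof in [3] uses unstated hypotheses. In part (i), its Fact 1 needs the points to be $h_n$ apart, and its blocking argument treats the designs as nested. In part (ii), it invokes Theorem A, which needs (A3) and gives only one of the two inclusions for a subset. Separated and nested designs are covered by Corollary 3.1 below.

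Theorem A and both parts of Theorem 1.1 are cases of a single statement, in which the design need not be finite.

**Theorem 1.2.** *Assume (H1), and let $L_n>0$ satisfy*

- (L) $L_n\uparrow\infty$, $L_{2n}/L_n\to1$ *and* $L_n/(nh_n)\to0$.

*Put $Y_{n,t}=(2h_nL_n)^{-1/2}\xi_n(h_n,t;\cdot)$ and $\mathcal F_n=\{Y_{n,t}:t\in T_n\}$. Then $\Delta(\mathcal F_n,\mathcal S)\to0$ almost surely if and only if*
$$\log m_n\sim\log M_n\sim L_n\qquad\text{and}\qquad L_n/\log\log n\to\infty.\tag{C}$$

**Remark 1.2.** The proofs in [2, 3] combine the Komlós–Major–Tusnády approximation, Schilder's theorem, oscillation bounds and blocking lemmas. Mason [7] proves a far-reaching extension of Theorem A without strong approximation, using instead Talagrand's inequality, Zaitsev's Gaussian approximation and Arcones' large deviation criterion. Varron [12] follows the same route. None of these tools is used here.

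The whole proof of the limit law is Section 2.2. Its main point is that one seminorm controls both the energy of a polygonal interpolant and the interpolation error. Since this seminorm is a submartingale in the sample size, one estimate handles all sample sizes, bandwidths and norming constants in a block. Section 2.3 is needed only for the converse.

**Remark 1.3.** The individual devices are classical. Reduction to finitely many coordinates goes back to Strassen [11] and, for empirical processes, Finkelstein [4]. Applying Doob's inequality in two parameters successively is Cairoli's idea [1]. Poissonizing disjoint windows is the method of [2]; the crude version used here, which loses a factor $en^{1/2}$, is familiar from [8, Chapter 5]. Counting occupied blocks instead of points has an analogue, for subsequences of times, in Weber [13] and Lifshits and Weber [6].

## 2. PROOFS

### 2.1. Facts and notation

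Put $Z_n(t)=n(F_n(t)-t)$ on $[0,1]$, and extend $Z_n$ to $\mathbb R$ with period $1$. Rotation modulo $1$ preserves the law of the sample, so the law of $(Z_j(u+s)-Z_j(u))_{j,s}$ does not depend on $u$. With $b_n=(2nh_nL_n)^{1/2}$, we have
$$Y_{n,t}(s)=b_n^{-1}\{Z_n(t+sh_n)-Z_n(t)\}.$$
Under (H1) and (L), the sequence $b_n$ is nondecreasing.

**Fact 1** (Doob). *A nonnegative submartingale $X$, discrete or right-continuous, with terminal value $X_*$ satisfies $\mathbb P(\sup X>z)\le\mathbb EX_*/z$ for $z>0$, and $\mathbb E\sup X^2\le4\,\mathbb EX_*^2$.*

**Fact 2.** *If $X$ is Poisson with mean $\mu>0$ and $k\ge1$ is an integer, then*
$$\mathbb P(X=k)\ge\frac1{e\sqrt k}\exp\Big(-\frac{(k-\mu)^2}{2\min(k,\mu)}\Big).$$

*Proof.* Use Stirling's bound $k!\le e\sqrt k\,(k/e)^k$. By Taylor's formula, $k\log(k/\mu)-k+\mu=(k-\mu)^2/(2\zeta)$ for some $\zeta$ between $k$ and $\mu$. ∎

The next two facts are used only for the converse.

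**Fact 3** (Slud [10]). *If $B$ is binomial $(n,p)$ with $0<p\le1/4$, and $k$ is an integer in $[np,n]$, then*
$$\mathbb P(B\ge k)\ge1-\Phi\big((k-np)/\sqrt{np(1-p)}\big),$$
*where $\Phi$ is the standard normal distribution function.*

**Fact 4** (Joag-Dev and Proschan [5]). *Let $I_1,\dots,I_m$ be disjoint intervals and $\Lambda_1,\dots,\Lambda_m$ finite sets of indices. Put $B_i=\#\{l\in\Lambda_i:U_l\in I_i\}$. For any reals $z_i$,*
$$\mathbb P(B_i<z_i\text{ for all }i)\le\prod_i\mathbb P(B_i<z_i).$$

Indeed, multinomial vectors are negatively associated. This property passes to independent unions and to increasing functions of disjoint sets of coordinates, and it implies the displayed inequality.

### 2.2. Proof of Theorem 1.2: sufficiency

#### 2.2.1. Preliminary lemmas

**Lemma 2.1.** *For every $\varepsilon>0$ there are $\kappa>1$, $\eta>0$ and $C<\infty$ with the following property. Let $n\ge1$, $0<h\le\eta$, $0<L\le\eta nh$ and $T\subseteq[0,1]$. Outside an event of probability at most $C\,m(T,h)e^{-\kappa L}$,*
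$$\operatorname{dist}\big(b^{-1}\{Z_j(t+h'\,\cdot)-Z_j(t)\},\mathcal S\big)\le\varepsilon$$
*simultaneously for all $j\le n$, $t\in T$, $0<h'\le h$ and $b\ge(2nhL)^{1/2}$.*

*Proof.* Choose $\kappa>1$ and an integer $q$ with $\kappa^2-1+4\kappa^2q^{-1/2}\le\varepsilon$. Put
$$a=h/q,\qquad\theta=(2L/(na))^{1/2},\qquad x=(2naL)^{1/2}.$$
Take $\eta\le1/2$ small enough to ensure $e^\theta\le\kappa$ and $1-a\ge1/\kappa$.

For $u\in\mathbb R$, set $u_i=u+ia$ and $D_j=(Z_j(u_{i+1})-Z_j(u_i))_{0\le i\le q}\in\mathbb R^{q+1}$. With $|\cdot|$ the Euclidean norm, define
$$R_j(u)=\max\Big\{|D_j|,\ \max_{0\le i\le q}\ \sup_{0\le s\le a}|Z_j(u_i+s)-Z_j(u_i)|\Big\}.$$

*A tail bound for $R_j(u)$.* If $|g|\le1$ and $\int_0^1g^2=a$, the inequality $1+y\le e^y$ gives
$$\mathbb E\exp\Big(\theta\sum_{l\le n}\big(g(U_l)-\mathbb Eg(U_l)\big)\Big)\le\exp\Big(n\int_0^1(e^{\theta g}-1-\theta g)\Big)\le e^{na\theta^2e^\theta/2}\le e^{\kappa L}.\tag{2.1}$$

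Fix a finite set $V$ of unit vectors such that $|y|\le\kappa\max_{v\in V}\langle v,y\rangle$ for all $y\in\mathbb R^{q+1}$. Apply (2.1) to the function equal to $v_i$ on $(u_i,u_{i+1}]$ modulo $1$ and to zero elsewhere. Summing over $v\in V$ gives
$$\mathbb Ee^{\theta|D_n|/\kappa}\le\#V\,e^{\kappa L}.$$

Next,
$$\frac{Z_n(s)}{1-s}=\sum_{l\le n}\Big(1-\frac{1\{U_l>s\}}{1-s}\Big)$$
is a martingale in $s\in[0,a]$; see [9, p. 133]. Apply Doob's $L^2$ inequality to the submartingales $\exp\{\pm\theta(1-a)Z_n(s)/(2(1-s))\}$. Since $1/\kappa\le(1-a)/(1-s)$, this and (2.1) give
$$\mathbb E\sup_{0\le s\le a}e^{\theta|Z_n(s)|/\kappa}\le4\,\mathbb Ee^{\theta Z_n(a)}+4\,\mathbb Ee^{-\theta Z_n(a)}\le8e^{\kappa L}.$$
By stationarity, $\mathbb Ee^{\theta R_n(u)/\kappa}\le C_0e^{\kappa L}$, where $C_0=\#V+8(q+1)$.

Now $R_j(u)$ is a seminorm of $Z_j$, which is a sum of $j$ independent centred processes. Hence $e^{\theta R_j(u)/\kappa}$ is a submartingale in $j$. As $\theta x=2L$, Doob's inequality yields
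$$\mathbb P\Big(\max_{j\le n}R_j(u)>\kappa^2x\Big)\le C_0e^{\kappa L-\kappa\theta x}=C_0e^{-\kappa L}.\tag{2.2}$$

*Interpolation.* Every point of $T$ lies within $h$ of a maximal $h$-separated subset. So $T$ is covered by $2q\,m(T,h)$ intervals $[u,u+a]$. Discard the event in (2.2) for each of these $u$, and take $C=2qC_0$.

Let $j,t,h',b$ be as in the statement, with $t\in[u,u+a]$. Then
$$R:=R_j(u)\le\kappa^2x\le\kappa^2bq^{-1/2},\qquad[t,t+h']\subseteq[u_0,u_{q+1}].$$
Let $P$ interpolate $Z_j$ linearly at $u_0,\dots,u_{q+1}$. On $[u_0,u_{q+1}]$ we have $|Z_j-P|\le2R$ and $\int\dot P^2\le R^2/a$. Thus $f=b^{-1}\{P(t+h'\,\cdot)-P(t)\}$ lies within $4R/b\le4\kappa^2q^{-1/2}$ of the function in the statement, and
$$J(f)=\frac{h'}{b^2}\int_t^{t+h'}\dot P^2\le\frac{qR^2}{b^2}\le\kappa^4.$$
Therefore $\kappa^{-2}f\in\mathcal S$ and $\|f-\kappa^{-2}f\|\le\kappa^2-1$. The choice of $\kappa$ and $q$ completes the proof. ∎

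**Lemma 2.2.** *Assume (H1) and (L). Fix an integer $q\ge1$, a function $f\in\mathcal S$ and $\rho>J(f)$. For large $n$, outside an event of probability at most $e\sqrt n\exp(-m_ne^{-\rho L_n})$, some $t\in T_n$ satisfies*
$$\max_{0\le i\le q}|Y_{n,t}(i/q)-f(i/q)|\le(q/L_n)^{1/2}.\tag{2.3}$$

*Proof.* Put $\mu=nh_n/q$ and $y_i=b_n\{f(i/q)-f((i-1)/q)\}$ for $1\le i\le q$. By the Cauchy–Schwarz inequality,
$$\sum_i\frac{y_i^2}{2\mu}\le L_nJ(f).$$
In particular $y_i=O(\sqrt{\mu L_n})=o(\mu)$.

Choose $m_n$ disjoint windows $(t,t+h_n]$ with $t\in T_n$, and cut each into $q$ equal cells. Call a window *good* if, for every $i$, the number of points in its $i$th cell is within $\sqrt\mu$ of $\mu+y_i$. A window that is good for the sample satisfies (2.3), because $q\sqrt\mu/b_n\le(q/L_n)^{1/2}$.

Replace the sample by a Poisson process of intensity $n$ on $[0,1]$. The cell counts become independent Poisson variables with mean $\mu$. At least $\sqrt\mu$ integers $k$ satisfy $|k-\mu-y_i|\le\sqrt\mu$. Uniformly over these, $k\sim\mu$ and
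$$\frac{(k-\mu)^2}{2\min(k,\mu)}=\frac{y_i^2}{2\mu}+o(L_n).$$
Sum Fact 2 over these $k$ and multiply over $i$. Each window is then good with probability at least $e^{-L_nJ(f)-o(L_n)}\ge e^{-\rho L_n}$. By independence, the probability that no window is good is at most $\exp(-m_ne^{-\rho L_n})$.

Conditioned on having exactly $n$ points, the Poisson process has the law of the sample. The conditioning event has probability at least $1/(e\sqrt n)$, by Fact 2. ∎

We now assume (H1), (L) and (C).

#### 2.2.2. First step: every increment is close to $\mathcal S$

Let $n_k=\lceil e^{\sqrt k}\rceil$. Then $n_{k+1}/n_k\to1$, and $L_{n_k}/\log k\to\infty$ by (C). Given $\varepsilon>0$, apply Lemma 2.1 for large $k$ with
$$n=n_{k+1},\qquad h=h_{n_k},\qquad L=\frac{n_k}{n_{k+1}}L_{n_k},\qquad T=\bigcup_{j=n_k}^{2n_k}T_j.$$
For $n_k\le j\le n_{k+1}$ we have $T_j\subseteq T$, $h_j\le h$ and $b_j\ge b_{n_k}=(2nhL)^{1/2}$. So all elements of all these $\mathcal F_j$ are within $\varepsilon$ of $\mathcal S$, except on an event of probability at most
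$$CM_{n_k}e^{-\kappa L}=e^{-(\kappa-1+o(1))L_{n_k}}\le k^{-2}.$$
The Borel–Cantelli lemma gives
$$\sup_{t\in T_n}\operatorname{dist}(Y_{n,t},\mathcal S)\to0\quad\text{almost surely}.\tag{2.4}$$

#### 2.2.3. Second step: every element of $\mathcal S$ is close to an increment

Fix $q$, and let $J(f)<\rho<1$. By (C), for large $n$,
$$m_ne^{-\rho L_n}=e^{(1-\rho+o(1))L_n}\ge2\log n.$$
The exceptional probabilities in Lemma 2.2 are therefore summable. Almost surely, for all large $n$, some $t_n\in T_n$ satisfies (2.3).

By (2.4), there are $g_n\in\mathcal S$ with $\|Y_{n,t_n}-g_n\|\to0$. Then $g_n-f\to0$ at the points $i/q$, and the Hölder bound on $\mathcal S$ gives $\limsup\|g_n-f\|\le2q^{-1/2}$. Since $q$ is arbitrary, $\operatorname{dist}(f,\mathcal F_n)\to0$ almost surely.

This holds simultaneously for a countable dense set of $f\in\mathcal S$ with $J(f)<1$. The maps $f\mapsto\operatorname{dist}(f,\mathcal F_n)$ are $1$-Lipschitz and $\mathcal S$ is compact, so the convergence is uniform on $\mathcal S$. Together with (2.4), this proves $\Delta(\mathcal F_n,\mathcal S)\to0$ almost surely. ∎

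### 2.3. Proof of Theorem 1.2: necessity

Throughout this section, assume (H1), (L) and $\Delta(\mathcal F_n,\mathcal S)\to0$ almost surely. Since $\max_{f\in\mathcal S}f(1)=1$,
$$\sup_{t\in T_n}Y_{n,t}(1)\to1\quad\text{almost surely}.\tag{2.5}$$

**Lemma 2.3.** *For every $\delta>0$ there is an integer $A\ge3$ such that*
$$\sum_k\min\{1,\,M_{r_k}e^{-(1+\delta)L_{r_k}}\}<\infty$$
*for every sequence of positive integers with $r_{k+1}\ge Ar_k$.*

*Proof.* Choose $\lambda>1$ and $A$ with $\lambda^2<(1+\delta)(1-2/A)$. For large $r$, put $r'=\lfloor2r/A\rfloor$. Select $M_r$ points $t_i\in T_{j_i}$, with $r\le j_i\le2r$, that are at least $h_r$ apart. The intervals $I_i=(t_i,t_i+h_{j_i}]$ are disjoint. Define
$$B_i=\#\{l:r'<l\le j_i,\ U_l\in I_i\},\qquad E_r=\bigcup_i\{B_i-\mathbb EB_i\ge\lambda b_{j_i}\}.$$

The binomial variable $B_i$ has variance at least $(1-2/A)(1-h_r)j_ih_{j_i}$. Uniformly in $i$, we also have $L_{j_i}\sim L_r$ and $b_{j_i}=o(\mathbb EB_i)$. Apply Fact 3 at $\lceil\mathbb EB_i+\lambda b_{j_i}\rceil$, and use $\log(1-\Phi(z))\sim-z^2/2$ as $z\to\infty$. For large $r$, each event in the union has probability at least $e^{-(1+\delta)L_r}$. Fact 4 then gives
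$$\mathbb P(E_r)\ge1-\exp(-M_re^{-(1+\delta)L_r})\ge\tfrac12\min\{1,M_re^{-(1+\delta)L_r}\}.$$

Suppose that the series diverges. The events $E_{r_k}$ are independent, since they involve the disjoint index ranges $(r_k',2r_k]$. So for every large $K$ there is $K'$ with
$$\mathbb P\Big(\bigcup_{k=K}^{K'}E_{r_k}\Big)\ge\frac12.$$
Partition this union according to the last $k\le K'$ for which $E_{r_k}$ occurs, and then the first $i$ that witnesses it. The piece labelled $(k,i)$ depends only on the $U_l$ with $l>r_k'$. It is therefore independent of
$$W=Z_{r_k'}(t_i+h_{j_i})-Z_{r_k'}(t_i).$$

The variable $W$ is centred, with variance at most $b_{j_i}^2/(2L_{j_i})$. By Chebyshev's inequality, $W\ge-(\lambda-1)b_{j_i}/2$ with probability at least $1/2$ when $K$ is large. Moreover,
$$b_{j_i}Y_{j_i,t_i}(1)=B_i-\mathbb EB_i+W.$$
Hence, with probability at least $1/4$, some $n\ge r_K$ and $t\in T_n$ satisfy $Y_{n,t}(1)\ge(1+\lambda)/2$. This holds for every large $K$, contradicting (2.5). ∎

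We now deduce (C). Suppose that $\log m_n\le\rho L_n$ along a subsequence, with $0<\rho<1$. Choose $\varepsilon>0$ with $\rho^{1/2}(1+\varepsilon)<1$, and apply Lemma 2.1 with $T=T_n$, $h=h_n$, $L=\rho L_n$ and $b=\rho^{1/2}b_n$. Along the subsequence,
$$\sup_{t\in T_n}Y_{n,t}(1)\le\rho^{1/2}(1+\varepsilon)$$
outside an event of probability at most $Ce^{-(\kappa-1)\rho L_n}\to0$. This contradicts (2.5), so $\liminf\log m_n/L_n\ge1$.

If $\log M_n\ge(1+\delta)L_n$ infinitely often, a sufficiently sparse sequence of such $n$ contradicts Lemma 2.3. Since $m_n\le M_n$, we obtain $\log m_n\sim\log M_n\sim L_n$.

Finally, Lemma 2.3 with $r_k=A^k$ now gives $\sum_ke^{-2\delta L_{A^k}}<\infty$. The terms are nonincreasing, so $ke^{-2\delta L_{A^k}}\to0$. For $A^k\le n<A^{k+1}$ we have $L_n\ge L_{A^k}$ and $\log\log n\sim\log k$. Hence $\liminf L_n/\log\log n\ge1/(2\delta)$ for every $\delta>0$, which completes (C). ∎

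### 2.4. Proof of Theorem 1.1 and Theorem A

For part (i), take $L_n=\log N_n$. For large $n$ we have $N_n\le n$ and $N_{2n}\le2\ell_n\le2N_n+2$, so (L) follows from (H2). Condition (H3) is the last part of (C). It also shows that the norming constant in (1.2) is asymptotic to $(2h_nL_n)^{1/2}$. Since $\mathcal S$ is bounded, a factor tending to $1$ does not affect convergence to $\mathcal S$. Theorem 1.2 gives (i).

For part (ii), take $L_n=\log(1/h_n)$. For large $n$, (H1) gives $1/h_n\le n$ and $h_{2n}\ge h_n/2$, so (L) again follows from (H2). As $m_n\le M_n\le1+1/h_n$, condition (C) reduces to $\log m_n\sim\log(1/h_n)$ and (A3). If $d<\infty$, then (H3) and (H4) imply (A3).

The same choice of $L_n$ proves Theorem A, where $m_n=\lfloor1/h_n\rfloor$. ∎

## 3. APPLICATIONS

We first check the conditions for regularly spread designs.

**Corollary 3.1.** *In the setting of Theorem 1.1, suppose that the points of $T_n$ are at least $c\min(h_n,1/N_n)$ apart, for some fixed $c\in(0,1]$.*

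*(i) If $d<1$ and $T_n\subseteq T_{n+1}$ for all large $n$, then (1.2) holds almost surely.*

*(ii) If $1\le d<\infty$, or if $d=\infty$ and (A3) holds, then (1.1) holds almost surely.*

*Proof.* Keep one point in every $\lceil c^{-1}\max(1,N_nh_n)\rceil$ consecutive points. The retained points are at least $h_n$ apart, so
$$\tfrac c2\min(N_n,1/h_n)\le m_n\le\min(N_n,1+1/h_n).$$
By (H4), this gives the required order of $\log m_n$ in both cases. In case (i) we also have $m_n\le M_n\le N_{2n}\le2N_n+2$. ∎

We finish with three counterexamples to the printed statement. Each satisfies (H1)–(H4). As in [3], the design depends only on $N=N_n$ and lies in a fixed interval, here $(0,3/4)$.

**Example 3.1** (clustered points). Let $h_n=(n+1)^{-1/2}$ and $N_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$, so that $d=2\beta$. Take $T_n=\{ie^{-N_n}:1\le i\le N_n\}$. Then $m_n=1$ for large $n$. By Theorem 1.1, (1.2) fails when $\beta<1/2$, and (1.1) fails when $\beta\ge1/2$.

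**Example 3.2** (equally spaced points). Let $h_n=(n+1)^{-1/2}$ and $N_n=\lfloor n^{1/5}\rfloor$, so that $d=2/5$. Take $T_n=\{i/(2N_n):1\le i\le N_n\}$. Here $m_n=N_n$ for large $n$, but the grid moves.

As $j$ runs from $n$ to $2n$, $N_j$ takes every integer value in $[N_n,N_{2n}]$, and $N_{2n}/N_n\to2^{1/5}$. By the prime number theorem, this range contains $N_n^{1-o(1)}$ primes $p$. The corresponding points $i/(2p)$, $1\le i<p$, are distinct, and their mutual distances are at least $1/(2N_{2n}^2)>h_n$ for large $n$. Thus $\log M_n\ge(2-o(1))\log N_n$, and (1.2) fails.

**Example 3.3** (a slowly decreasing bandwidth). Let $h_n=1/\log(n+2)$ and $N_n=\lfloor n^{1/2}\rfloor$. Then $d=\infty$ and (A3) fails. So (1.1) fails for every design with $N_n$ points.
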